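# Detecting many unknown shifts with test statistics following heavy-tailed distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We test whether $m$ independent statistics are pure heavy-tailed noise or contain a fraction of positively shifted components. For a single shift the detection boundary is known. We consider any number of components, with arbitrary fractions and unknown shifts of size at least one. The noise density is symmetric, strictly unimodal, and satisfies a convolution bound and a tail regularity condition. The Cauchy, Student and stretched exponential densities are examples. We give an explicit index which determines, in finite samples, the smallest detectable fractions up to a factor depending only on the noise. For power-law noise and $m^\kappa$ components this yields the exact minimax detection boundary. In the Cauchy case with $0<\kappa\le 1/4$ the boundary has infinitely many jumps, and detection can be impossible although the Kullback–Leibler divergence between the null and every alternative tends to infinity.

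We also construct one test that uses neither the noise density nor any parameter of the mixture. It keeps its level under every distribution symmetric about zero. Under the above conditions it is consistent once the index is much larger than $\sqrt{\log m}$, and this order cannot be improved.

**Keywords:** Cauchy mixture, collision statistic, detection boundary, distribution-free test, heavy-tailed distribution, minimax testing, multi-mode mixture.

## 1 Introduction

The aim of this paper is to decide when a mixture of heavy-tailed noise and many different effects can be distinguished from the noise alone. We first recall what is known for one effect, and then explain what changes when there are many.

### 1.1 Background

In the two-point mixture model, one tests whether a sample of size $m$ has density $f$ or density $(1-\varepsilon)f+\varepsilon f(\cdot-\mu)$. Ingster (1997) and Donoho and Jin (2004) found the detection boundary for Gaussian $f$. Jiang (2021, Theorem 3.4.10) studied the Cauchy density with
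$$\varepsilon=m^{-\gamma},\qquad \mu=m^r,\qquad 0<\gamma,r<1,$$
and obtained the detectable region $r>\gamma-1/2$. There, detectability means that the symmetrised Kullback–Leibler (KL) divergence between two fully specified hypotheses tends to infinity. Section 5.1.3 of that thesis proposes a model with several unknown shifts as a generalisation, without a detection boundary. Jiang and Morgenthaler (2024) continue with a single shift.

### 1.2 Related literature

**Cai and Wu's Hellinger boundary.** Cai and Wu (2014) derived the boundary for general sparse mixtures with a specified alternative. For Gaussian noise they showed, under regularity conditions, that higher criticism attains it without knowing the distribution of the effects. Li and Fithian (2020) studied heavy-tailed effects, with the noise still Gaussian.

**Arias-Castro and Ying's scan tests.** The closest work is Arias-Castro and Ying (2019). For one shift and a density decaying like $x^{-1-a}$, they showed that tests counting the exceedances of a threshold need $r>(2\gamma-1)/a$. Scanning over intervals succeeds for $r>(2\gamma-1)/(a+1)$, and loses only logarithmic factors when the shift is unknown.

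**Tests for counts and signs.** Sparse departures in Poisson or multinomial counts were studied by Arias-Castro and Wang (2015), Bhattacharya and Mukherjee (2021) and Donoho and Kipnis (2022). Collisions are a standard tool for discrete distributions, see Paninski (2008), and $j$-fold collisions are used to estimate power sums by Acharya et al. (2017). The use of signs to detect sparse mixtures under an unknown symmetric null is due to Arias-Castro and Wang (2017).

### 1.3 Motivation and innovation

With heavy-tailed noise, each shift produces a narrow cluster inside a long tail. If there are many clusters, each can be too small to be found, while together they create too many close pairs, triples or larger groups. The best group size depends on the parameters. Under Condition 2.1 on the noise, and for shifts of size at least one, we prove the following.

i) One explicit index governs the minimax risk, for arbitrary fractions and arbitrary lower bounds on the individual shifts (Theorem 3.1).

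ii) One distribution-free test attains this criterion up to a factor $\sqrt{\log m}$ in the index. No test does better uniformly over all mixtures, even if the noise is known (Theorem 4.1).

iii) With at most $K$ shifts, all at least $\mu$, we obtain the smallest detectable fraction up to a constant (Theorem 5.1). For power-law noise this gives the exact boundary (Theorem 5.2). Jiang's region and the two boundaries of Arias-Castro and Ying are extreme cases of it.

### 1.4 Outline

Section 2 sets up the problem and defines the index. Section 3 proves the detection criterion, and Section 4 gives the adaptive test. Section 5 derives the boundary and discusses the Cauchy case. Section 6 concludes.

## 2 Problem set-up

### 2.1 The mixture model

For independent observations $X_1,\dots,X_m$, with $m\ge3$, we test
$$H_0^{(m)}:X_i\sim f\quad\text{against}\quad H_1^{(m)}:X_i\sim(1-\varepsilon)f+\sum_{k=1}^K\varepsilon_kf(\cdot-\theta_k),\tag{2.1}$$
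where $\varepsilon_k>0$ and $\varepsilon=\sum_k\varepsilon_k\le1$. Given $\boldsymbol\varepsilon=(\varepsilon_k)$ and $\boldsymbol\mu=(\mu_k)$ with $\mu_k\ge1$, let $\mathcal A(\boldsymbol\varepsilon,\boldsymbol\mu)$ be the class of these alternatives with $\theta_k\ge\mu_k$ for all $k$. The shifts need not be distinct. The minimax risk of a class $\mathcal A$ is
$$\mathcal R(\mathcal A)=\inf_\phi\Big\{\mathbb E_0\phi+\sup_{P\in\mathcal A}\mathbb E_P(1-\phi)\Big\},$$
where $\phi$ runs over all tests, possibly randomised.

Positive constants $c,C$ depend only on $f$ and may change from line to line. In particular, they do not depend on the integer $j$ used below. We write $\asymp$ for equality up to such constants, and $(n)_j=n(n-1)\cdots(n-j+1)$.

### 2.2 Heavy-tailedness

Let $\bar F(x)=\int_x^\infty f$, and define $t_\ell$ by $\bar F(t_\ell)=2^{-\ell}$ for $\ell\ge1$. We call $[t_\ell,t_{\ell+1})$ the $\ell$-th *shell*. It consists of the observations with p-value in $(2^{-\ell-1},2^{-\ell}]$.

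**Condition 2.1.** *The density $f$ satisfies, for some constant $C_0$:*

*i) $f$ is even, continuous, positive, and strictly decreasing on $[0,\infty)$;*

*ii) $f*f\le C_0f$;*

*iii) $f(t_\ell)\le C_0f(t_{\ell+1})$ for all $\ell\ge1$.*

This condition is assumed throughout. Part ii) is a weak form of subexponentiality (see Foss et al., 2013), and it is the part that excludes Gaussian noise.

**Example 2.2.** Suppose i) holds and $f(x)\asymp(1+|x|)^{-1-a}$ with $a>0$. Then $f*f(x)\le2f(x/2)$ gives ii), and $1+t_\ell\asymp2^{\ell/a}$ gives iii). This covers the Cauchy and all Student densities.

The condition also holds for $f(x)\propto\exp(-|x|^\beta)$ with $0<\beta<1$. Part ii) follows from $(u+v)^\beta\le u^\beta+\beta v^\beta$ for $0\le v\le u$, and part iii) from $f(t_\ell)\asymp2^{-\ell}\ell^{1-1/\beta}$.

**Lemma 2.3.** *For all $x\in\mathbb R$, $|u|\le2$ and $\ell,j\ge1$,*
$$f(x+u)\le Cf(x),\qquad t_{\ell+1}-t_\ell\ge c,\qquad\int_{t_\ell}^\infty f^j\le2\int_{t_\ell}^{t_{\ell+1}}f^j.$$

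*Proof.* For $x\ge3$ we have $C_0f(x)\ge\int_2^3f(x-y)f(y)\,dy\ge f(3)f(x-2)$. This gives the first bound for $|x|\ge3$, and the case $|x|<3$ is clear. The second follows from
$$cf(t_\ell)\le f(t_\ell+1)\le2^{-\ell}\le2(t_{\ell+1}-t_\ell)f(t_\ell).$$
For the third, $\int_{t_{\ell+1}}^\infty f^j\le2^{-\ell-1}f(t_{\ell+1})^{j-1}\le\int_{t_\ell}^{t_{\ell+1}}f^j$. ∎

### 2.3 The detection index

Put $\psi(x,y)=\min(x,x^2/y)$ for $x\ge0$ and $y>0$.

**Definition 2.4 (Detection index).** *For $\ell,j\ge1$ let*
$$S_{\ell j}=\sum_{k:\,t_\ell\le\mu_k<t_{\ell+1}}(m\varepsilon_k)^j,\qquad B_{\ell j}=\int_{t_\ell}^{t_{\ell+1}}(mf)^j,\qquad D_j=\frac1{j!}\sum_{\ell\ge1}\psi(S_{\ell j},B_{\ell j}).$$
*The detection index is $D=D(\boldsymbol\varepsilon,\boldsymbol\mu)=\max_{j\ge1}D_j^{1/j}$.*

The quantities $S_{\ell j}$ and $B_{\ell j}$ measure the numbers of close $j$-tuples produced by the effects and by the noise. Since $D_j\le m^j/j!$, the maximum is attained and $D\le m$.

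The following moment formula is used for both the lower and the upper bounds.

**Lemma 2.5.** *Take $N^+$ signs $+1$ and $N^-$ signs $-1$, where $N^\pm$ are independent Poisson variables. Let $U_j$ be the sum, over ordered $j$-tuples of distinct items, of the product of their signs. With $\Delta=\mathbb E(N^+-N^-)$ and $\tau=\mathbb E(N^++N^-)$,*
$$\mathbb EU_j=\Delta^j,\qquad\mathbb EU_jU_{j'}=\sum_{p=0}^{\min(j,j')}\frac{(j)_p(j')_p}{p!}\,\tau^p\Delta^{j+j'-2p}.$$
*If $N^-=0$, then $U_j=(N^+)_j$.*

*Proof.* The generating function is $G(u)=\sum_jU_ju^j/j!=(1+u)^{N^+}(1-u)^{N^-}$, and $\mathbb EG(u)G(v)=\exp\{\Delta(u+v)+\tau uv\}$. Compare coefficients. ∎

## 3 Testing globally for the existence of effects

In this section we show that the problem (2.1) is solvable when the index is large and unsolvable when it is small.

**Theorem 3.1 (Detection criterion).** *Under Condition 2.1, the following hold for all $m\ge3$, $K\ge1$, $\boldsymbol\varepsilon$, and $\boldsymbol\mu\in[1,\infty)^K$.*

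*i) $\mathcal R(\mathcal A(\boldsymbol\varepsilon,\boldsymbol\mu))\ge1-C\sqrt D-2e^{-m/4}$.*

*ii) For each $\alpha\in(0,1)$ there is a test of level $\alpha$ whose probability of type II error is at most $C/(\alpha D)$ on $\mathcal A(\boldsymbol\varepsilon,\boldsymbol\mu)$. If all $\mu_k$ equal $\mu$, the test does not depend on $K$ or $\boldsymbol\varepsilon$.*

*Remark.* Multiplying $\boldsymbol\varepsilon$ by $t\ge1$ multiplies $D$ by a factor between $t$ and $t^2$. The equation $D=1$ therefore fixes the critical size of the fractions up to a constant.

### 3.1 Hiding the effects in the noise

Condition 2.1 ii) says that the null density already contains a mixture of its own shifts. We use this to remove the noise from the problem.

Divide shell $\ell+1$ into $W_\ell=\lceil t_{\ell+2}-t_{\ell+1}\rceil$ equal cells, and call their left endpoints the *sites of level $\ell$*. By Lemma 2.3 the cells have lengths in $[c,1]$. Give each site $z$ of level $\ell$ the intensity $\nu_z=\nu_\ell=c_1mf(t_\ell)$.

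For $y$ in the cell of $z$, we have $f(t_\ell)f(x-z)\le Cf(y)f(x-y)$. Hence, for a small enough constant $c_1$,
$$\sum_z\nu_zf(x-z)\le Cc_1m\,(f*f)(x)\le2mf(x).\tag{3.1}$$
Moreover, $W_\ell\ge2^{-\ell-2}/f(t_\ell)$ and $B_{\ell j}\le m^jf(t_\ell)^{j-1}2^{-\ell-1}$, so that
$$W_\ell\nu_\ell^j\ge c^jB_{\ell j}.\tag{3.2}$$

For a finitely supported array $d=(d_z)\ge0$, let $Q_d$ be the law of independent Poisson counts with means $\nu_z+d_z$.

**Lemma 3.2 (Reduction to counts).** *Let $d$ be random. Suppose that the density proportional to $2mf+\sum_zd_zf(\cdot-z)$ always belongs to the class $\mathcal A$. Then*
$$\mathcal R(\mathcal A)\ge1-\mathrm{TV}(Q_0,\mathbb EQ_d)-2e^{-m/4}.$$

*Proof.* Place at each site as many points as its count, and move every point by independent noise with density $f$. Add an independent Poisson process with intensity $2mf-\sum_z\nu_zf(\cdot-z)$, which is nonnegative by (3.1). These operations do not depend on $d$. They turn $Q_d$ into a Poisson process with intensity $2mf+\sum_zd_zf(\cdot-z)$.

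This process has at least $m$ points, except with probability at most $e^{-m/4}$. On that event, $m$ of its points chosen at random form an i.i.d. sample from the normalised intensity. Thus every test for (2.1) gives a test of $Q_0$ against $\mathbb EQ_d$, with each error increased by at most $e^{-m/4}$. ∎

The next lemma uses the truncated second moment method of Ingster (1997). As in Addario-Berry et al. (2010), the second moment is bounded through negative association. We need the following result of Joag-Dev and Proschan (1983). If $(Y_i)$ is a uniform random permutation of a fixed vector, and the functions $h_i$ are nonnegative and nondecreasing, then $\mathbb E\prod_ih_i(Y_i)\le\prod_i\mathbb Eh_i(Y_i)$.

**Lemma 3.3 (Permuted counts).** *Let $\nu>0$ and $g_1,\dots,g_W\ge0$, and put*
$$G_j=\sum_ig_i^j,\qquad\xi=\sum_{j\ge1}\frac{\psi(G_j,W\nu^j)}{j!}.$$
*Let $Q$ be the law of $W$ independent Poisson$(\nu)$ counts. Let $\bar Q$ be their law when the means are $\nu+g_{\pi(i)}$, with $\pi$ a uniform random permutation. There is a function $0\le\Phi\le d\bar Q/dQ$ with $\mathbb E_Q\Phi\ge1-\xi$ and $\mathbb E_Q\Phi^2\le e^\xi$.*

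*Proof.* Let $J$ be the first $j\ge1$ with $G_j>W\nu^j$, and $J=\infty$ if there is none. Under $\bar Q$, write the $i$-th count as a Poisson$(\nu)$ variable plus an independent $N_i\sim$ Poisson$(g_{\pi(i)})$. Let $\Phi$ be the density of the part of $\bar Q$ on which all $N_i<J$. If $J=\infty$ then $\mathbb E_Q\Phi=1$. Otherwise,
$$1-\mathbb E_Q\Phi\le\sum_i\frac{g_i^J}{J!}=\frac{\psi(G_J,W\nu^J)}{J!}\le\xi.$$

Explicitly, $\Phi(y)=\mathbb E_\pi\prod_i\Phi_{g_{\pi(i)}}(y_i)$, where
$$\Phi_g(y)=\sum_{n<J}\mathbb P(N=n)(y)_n\nu^{-n},\qquad N\sim\text{Poisson}(g).$$
Let $N'\sim$ Poisson$(g')$. Lemma 2.5 with $N^-=0$ gives, for a single count,
$$\mathbb E_Q\Phi_g\Phi_{g'}=\sum_{p\ge0}\frac{\mathbb E[(N)_p;N<J]\;\mathbb E[(N')_p;N'<J]}{p!\,\nu^p}\le\sum_{p<J}\frac{(gg')^p}{p!\,\nu^p}=:h(gg').$$
The function $h$ is increasing, so negative association yields
$$\mathbb E_Q\Phi^2\le\mathbb E_\pi\prod_ih(g_ig_{\pi(i)})\le\prod_i\frac1W\sum_{i'}h(g_ig_{i'})\le\exp\Big(\sum_{1\le p<J}\frac{G_p^2}{p!\,W\nu^p}\Big)\le e^\xi.\qquad∎$$

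*Proof of Theorem 3.1 i).* We may assume that $D$ is below a small constant. Since $\sum_\ell B_{\ell1}=m/2$, the Cauchy–Schwarz inequality gives
$$D_1\ge\sum_\ell\frac{S_{\ell1}^2}{S_{\ell1}+B_{\ell1}}\ge\frac{(m\varepsilon)^2}{m\varepsilon+m/2}.$$
Hence $\varepsilon\le1/2$. Give component $k$ the mass $\delta_k=2m\varepsilon_k/(1-\varepsilon)\le4m\varepsilon_k$.

Fix a shell $\ell$ and write $W=W_\ell$, $\nu=\nu_\ell$. List the components with $\mu_k$ in this shell in decreasing order of mass, $\delta_{(1)}\ge\delta_{(2)}\ge\cdots$, completed by zeros. Group them according to their rank modulo $W$. The $i$-th group has mass
$$g_i=\delta_{(i)}+\delta_{(i+W)}+\cdots\le\delta_{(i)}+\frac1W\sum_n\delta_{(n)}.$$
Therefore $G_j\le8^j(S_{\ell j}+W^{1-j}S_{\ell1}^j)$.

Assign the groups to the sites of level $\ell$ by a uniform random permutation, independently for different $\ell$. Let $\theta_k$ be the site assigned to component $k$. Then $\theta_k\ge\mu_k$, so Lemma 3.2 applies with $\mathcal A=\mathcal A(\boldsymbol\varepsilon,\boldsymbol\mu)$.

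We have $\psi(x+x',y)\le4\psi(x,y)+4\psi(x',y)$, and $\psi(tx,y/t)\le t^3\psi(x,y)$ for $t\ge1$. Also,
$$\psi(W^{1-j}S_{\ell1}^j,W\nu^j)=W^{1-j}\psi(S_{\ell1},W\nu)^j.$$
Together with (3.2), these give
$$\psi(G_j,W\nu^j)\le C^j\{\psi(S_{\ell j},B_{\ell j})+\psi(S_{\ell1},B_{\ell1})^j\}.$$
Thus the numbers $\xi_\ell$ of Lemma 3.3 satisfy
$$\xi:=\sum_\ell\xi_\ell\le\sum_{j\ge1}C^j(D_j+D_1^j)\le2\sum_{j\ge1}(CD)^j\le CD.$$

Let $\Phi$ be the product over the levels of the functions from Lemma 3.3. It is at most the likelihood ratio, and under $Q_0$ it has $\mathbb E\Phi\ge1-\xi$ and $\mathbb E\Phi^2\le e^\xi$. Consequently,
$$\mathrm{TV}(Q_0,\mathbb EQ_d)\le\mathbb E|1-\Phi|\le(e^\xi-1+2\xi)^{1/2}\le C\sqrt D.\qquad∎$$

### 3.2 Tests based on collisions and signs

Take three disjoint subsamples, numbered 0, 1 and 2, with independent Poisson$(m/6)$ sizes. If the sizes add up to more than $m$, we accept the null. This has probability at most $e^{-m/6}$. Apart from this term, we may compute the power as if the subsamples were independent Poisson processes. In this section only subsample 1 is used.

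For an integer $b\ge1$, *bin* $b$ contains the observations with $b\le|X_i|<b+1$. Let $R_b$ be their number, and let $U_{bj}$ be the statistic of Lemma 2.5 formed from their signs. Put
$$V_{bj}=j!\,(R_b)_j,\qquad Z_{bj}=|U_{b1}|^j\,\mathbb 1\{R_b\ge j\}.$$
For weights $w=(w_b)$ in $[0,1]$, define
$$Y_j(w)=\max\Big\{\Big|\sum_bw_bU_{bj}\Big|,\ \max_bw_bZ_{bj}\Big\},\qquad V_j(w)=\sum_bw_b^2V_{bj}.$$
The sum in $Y_j$ responds to many small clusters, and the second entry to one dominant cluster.

**Lemma 3.4 (Null distribution).** *Suppose the observations are i.i.d. from any distribution symmetric about zero. Given the counts $R=(R_b)$, the variables $U_{bj}$, $b\ge1$, are independent and centred with variances $V_{bj}$. Moreover,*
$$\mathbb E[Z_{bj}^2\mid R]\le6^jV_{bj},\qquad\mathbb E[Y_j(w)^2\mid R]\le7^jV_j(w).$$

*Proof.* Given $R$, the signs are independent and uniform. Products over different subsets are orthonormal, so $U_{bj}$ has variance $(j!)^2\binom{R_b}j=V_{bj}$. For $R_b\ge j$ we have $(R_b)_j\ge(R_b/e)^j$. Hence
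$$\mathbb E[U_{b1}^{2j}\mid R]\le(2j-1)!!\,R_b^j\le(2e)^jV_{bj}.$$
The last claim follows by bounding a maximum of squares by their sum. ∎

Under an alternative, put $\Delta_b=\mathbb EU_{b1}$ and $\tau_b=\mathbb ER_b$. Then
$$\Delta_b=\frac m6\sum_k\varepsilon_k\int_b^{b+1}\{f(x-\theta_k)-f(x+\theta_k)\}\,dx.$$
Every integrand is nonnegative, and it is at least $f(1)-f(2)$ if $b\le\theta_k<b+1$. On the negative half-line the mixture density is at most $f$. Therefore
$$\Delta_b\ge c\sum_{k:\,b\le\theta_k<b+1}m\varepsilon_k,\qquad\tau_b\le\Delta_b+mf(b).\tag{3.3}$$
Lemma 2.5 and Hölder's inequality give
$$\operatorname{Var}\sum_bw_bU_{bj}\le\sum_{p=1}^j\binom jpj^p\Big(\sum_bw_b^2\tau_b^j\Big)^{p/j}\Big(\sum_bw_b^2\Delta_b^{2j}\Big)^{1-p/j}.\tag{3.4}$$
For given $j$ and $w$, define
$$M=\Big(\sum_bw_b\Delta_b^j\Big)^{1/j},\qquad\Lambda=\Big(\sum_bw_b^2\tau_b^j\Big)^{1/j},\qquad\eta=\max\Big(\frac{j\Lambda}{M^2},\frac jM\Big).$$

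**Lemma 3.5 (Power).** *If $M>0$, then for every $x>0$,*
$$\mathbb P\{Y_j(w)^2\le xV_j(w)\}\le64\eta+x(64\eta)^j.$$

*Proof.* We may assume $\eta\le1/64$. Since $\mathbb EV_j(w)=j!\Lambda^j\le(\eta M^2)^j$, Markov's inequality gives
$$\mathbb P\{xV_j(w)\ge(M/8)^{2j}\}\le x(64\eta)^j.$$
It remains to show that $\mathbb P\{Y_j(w)<(M/8)^j\}\le64\eta$. We discuss two cases.

i) Some bin has $w_b\Delta_b^j>(M/4)^j$. Then $\Delta_b>M/4\ge16j$, and
$$\mathbb P(U_{b1}<\Delta_b/2)\le\frac{4\tau_b}{\Delta_b^2}\le\frac{64\,w_b^{2/j}\tau_b}{M^2}\le64\eta.$$
If $U_{b1}\ge\Delta_b/2$, then $R_b\ge j$ and $w_bZ_{bj}\ge(M/8)^j$.

ii) No bin has this property. Then $\sum_bw_b^2\Delta_b^{2j}\le(M^2/4)^j$, and the variance (3.4) is at most
$$M^{2j}\{(1/4+\eta)^j-4^{-j}\}\le j2^{1-j}\eta M^{2j}\le\eta M^{2j}.$$
The sum $\sum_bw_bU_{bj}$ has mean $M^j$. It therefore falls below $M^j/2$ with probability at most $4\eta$. ∎

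**Lemma 3.6 (Choice of weights).** *Fix $j$, and put*
$$\omega_\ell=\min(1,S_{\ell j}/B_{\ell j}),\qquad w_b=\max\{\omega_\ell:t_\ell<b+1\}.$$
*These weights are nondecreasing in $b$. For every alternative in $\mathcal A(\boldsymbol\varepsilon,\boldsymbol\mu)$,*
$$M\ge cjD_j^{1/j},\qquad\Lambda\le CM,\qquad\eta\le CD_j^{-1/j}.$$

*Proof.* If $\mu_k$ lies in shell $\ell$ and $b\le\theta_k<b+1$, then $w_b\ge\omega_\ell$. By (3.3),
$$M^j\ge c^j\sum_\ell\omega_\ell S_{\ell j}=c^jj!\,D_j.$$
This is the first bound. By Lemma 2.3 and $\omega_\ell B_{\ell j}\le S_{\ell j}$,
$$\sum_bw_b^2(mf(b))^j\le\sum_\ell\omega_\ell^2\sum_{b>t_\ell-1}(mf(b))^j\le C^j\sum_\ell\omega_\ell^2B_{\ell j}\le C^jj!\,D_j.$$
Minkowski's inequality and (3.3) now give $\Lambda\le M+C(j!D_j)^{1/j}\le CM$. The bound on $\eta$ follows. ∎

*Proof of Theorem 3.1 ii).* Let $w^{(j)}$ be the weights of Lemma 3.6. Reject if, for some $j\ge1$,
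$$Y_j(w^{(j)})^2>(14/\alpha)^j\,V_j(w^{(j)}).$$
By Lemma 3.4 the level is at most $\sum_j(\alpha/2)^j\le\alpha$. Take $j$ with $D_j^{1/j}=D$. By Lemmas 3.5 and 3.6, the probability of type II error is at most
$$C/D+\{C/(\alpha D)\}^j+e^{-m/6}.$$
Since $D\le m$, this gives the stated bound whenever that bound is less than one.

If all $\mu_k$ lie in shell $\ell$, then $w^{(j)}_b$ is a multiple of $\mathbb 1\{b+1>t_\ell\}$. The test does not change when the weights are rescaled, which proves the last claim. ∎

## 4 An adaptive distribution-free test

The weights of Section 3 depend on the noise and on the class of alternatives. We now remove this dependence and determine the cost of doing so. Put $L=\log m$ and $A=56/\alpha$, and let $\mathbb 1_t$ denote the weights $b\mapsto\mathbb 1\{b\ge t\}$. Superscripts refer to the subsamples.

**Adaptive collision test.**

*Step 1.* Using subsample 1, reject if $Y_j(\mathbb 1_t)^2>A^jL\,V_j(\mathbb 1_t)$ for some integers $j\ge6$ and $t\ge1$.

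*Step 2.* For each $j\le5$, use subsample 0 to define
$$\hat v(t)=1+\sum_{b\ge t}(R_b^{(0)})_j,\qquad\mathcal B_i=\{b:2^i\le\hat v(b)<2^{i+1}\},\quad i\ge0.$$
For $s=1,2$, let $T_i^{(s)}$ and $V_i^{(s)}$ be the sums of $U_{bj}^{(s)}$ and $V_{bj}^{(s)}$ over the block $\mathcal B_i$. Put
$$T=\sum_i2^{-i}T_i^{(1)}T_i^{(2)},\qquad\hat\sigma^2=\sum_i4^{-i}V_i^{(1)}V_i^{(2)}.$$
Reject if $T^2>A\hat\sigma^2$ for one of these five values of $j$.

Let $\mathcal A_m(h)$ be the union of all classes $\mathcal A(\boldsymbol\varepsilon,\boldsymbol\mu)$, with any $K$, for which $D(\boldsymbol\varepsilon,\boldsymbol\mu)\ge h$.

**Theorem 4.1 (Adaptation).** *The adaptive collision test depends only on $m$ and $\alpha$. It has level $\alpha$ under every distribution symmetric about zero. If $f$ satisfies Condition 2.1 and $\alpha$ is fixed, then as $m\to\infty$:*

*i) if $h_m/\sqrt{\log m}\to\infty$, its power tends to one uniformly on $\mathcal A_m(h_m)$;*

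*ii) if $h_m/\sqrt{\log m}\to0$, then $\mathcal R(\mathcal A_m(h_m))\to1$, although the tests in this risk may use $f$.*

*Proof.* **The level.** Condition on the subsample sizes, with total at most $m$, and on all bin counts. We use the inequality of Hájek and Rényi (1955): for independent centred $\zeta_i$ and nondecreasing $c_i>0$,
$$\mathbb P\Big(\max_n\frac{|\zeta_1+\dots+\zeta_n|}{c_n}\ge1\Big)\le\sum_i\frac{\operatorname{Var}\zeta_i}{c_i^2}.$$
Apply it to the $U_{bj}$ with $V_{bj}>0$, in decreasing order of $b$. For the $Z_{bj}$, use Markov's inequality and the fact that $V_j(\mathbb 1_t)\ge V_j(\mathbb 1_b)$ for $t\le b$. By Lemma 3.4, Step 1 rejects at order $j$ with probability at most
$$\frac{7^j}{A^jL}\sum_{b:\,V_{bj}>0}\frac{V_{bj}}{V_j(\mathbb 1_b)}\le\frac{7^j(1+jL)}{A^jL}\le\Big(\frac{14}A\Big)^j.$$
Here the sum is compared with $\int dv/v$, since a positive $V_j(\mathbb 1_b)$ lies between $(j!)^2$ and $(j!)^2m^j$.

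In Step 2 the conditional second moment of $T$ is $\hat\sigma^2$. The level is therefore at most $\sum_j(\alpha/4)^j+5/A\le\alpha$.

**The power.** Take any sequence of alternatives with $D/\sqrt L\to\infty$. Choose $j$ with $D_j^{1/j}=D$, and take the weights $w$ of Lemma 3.6. Then $M\ge cjD\to\infty$ and $\Lambda\le CM$. By passing to subsequences, it suffices to treat two cases.

*Case 1: $j\ge6$.* Put $\Sigma(u)=\sum_{b:\,w_b>u}\Delta_b^j\le m^j$. Splitting the integral at $m^{-j}$ gives
$$M^j=\int_0^1\Sigma(u)\,du\le1+jL\sup_{0<u<1}u\Sigma(u).$$
So, for large $m$, some $u$ has $u\Sigma(u)\ge M^j/(3jL)$. Since $w$ is nondecreasing, the weights $w'_b=u\mathbb 1\{w_b>u\}$ are a multiple of some $\mathbb 1_t$. They satisfy $w'\le w$, so their parameters obey
$$M'\ge cML^{-1/j},\qquad\Lambda'\le CM,\qquad\eta'\le CL^{2/j}/D.$$
By Lemma 3.5, Step 1 fails to reject with probability at most
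$$CL^{2/j}/D+(CAL^{3/j}/D)^j+e^{-m/6}.$$
This tends to zero because $3/j\le1/2$.

*Case 2: $j\le5$.* We first control subsample 0. Let $v(t)=\mathbb E\hat v(t)=1+\sum_{b\ge t}\tau_b^j$. By Lemma 2.5,
$$\operatorname{Var}\hat v(t)\le C\sum_{p=1}^j\sum_{b\ge t}\tau_b^{2j-p}\le Cv(t)^{2-1/j}.$$
Fix $\Gamma\ge4$. For each $n\ge0$ with $v(1)>2^n\Gamma$, let $b_n$ be the last $t$ with $v(t)>2^n\Gamma$. By Chebyshev's inequality, $\hat v(b_n)\ge v(b_n)/2$ for all these $n$, except with probability $C\Gamma^{-1/5}$.

On that event, monotonicity gives $\hat v(t)\ge v(t)/4$ wherever $v(t)>\Gamma$. Elsewhere $\hat v(t)\ge1\ge v(t)/\Gamma$. Using also Markov's inequality, we find that with probability at least $1-C\Gamma^{-1/5}-e^{-m/6}$ there are at most $CL$ nonempty blocks and
$$\sum_{b\in\mathcal B_i}\tau_b^j\le2^{i+1}\Gamma\ \text{ for all }i,\qquad1+\sum_bw_b^2(R_b^{(0)})_j\le\Gamma(1+\Lambda^j).\tag{4.1}$$

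Condition on such a subsample 0. For the rest of this case, constants may depend on $\Gamma$, and sums over $i$ run over the nonempty blocks. Put
$$a_i=\sum_{b\in\mathcal B_i}\Delta_b^j,\qquad x_i=2^{-i}a_i^2,\qquad x=\sum_ix_i=\mathbb ET,\qquad\bar w_i=\max_{b\in\mathcal B_i}w_b.$$
For $0<u<1$, the set $\{b:w_b^2>u\}$ is empty or of the form $\{b\ge t\}$. In the second case, each block with $\bar w_i^2>u$ has $2^i\le\hat v(t)$. The sum of $2^i$ over these blocks is thus at most $2\hat v(t)$. Integrating over $u$ and using (4.1),
$$\sum_i2^i\bar w_i^2\le2\Big(1+\sum_bw_b^2(R_b^{(0)})_j\Big)\le CM^j.$$
The Cauchy–Schwarz inequality gives $M^j\le\sum_i\bar w_ia_i\le(CxM^j)^{1/2}$. Hence $x\ge cM^j\ge cD$, and so $x/\sqrt L\to\infty$.

By (3.4) and (4.1), $\operatorname{Var}T_i^{(s)}\le C2^i(1+x_i)^{1-1/j}$. Independence of the blocks and of the subsamples then gives
$$\operatorname{Var}T\le C\sum_i(1+x_i)^{2-1/j}\le C(L+x^{2-1/j}),\qquad\mathbb E\hat\sigma^2\le CL.$$
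Thus $T\ge x/2$ and $A\hat\sigma^2<x^2/4$ with conditional probability tending to one. Letting $\Gamma\to\infty$ completes the proof of i).

**The lower bound.** We place the effects in a few random shells, in the manner of the sparse priors of Baraud (2002). For large $m$, at least $cL$ levels $\ell$ satisfy $t_\ell\ge1$ and $2^\ell\le\sqrt m$. Let $q=o(\sqrt L)$ be a positive integer, and form $q$ disjoint groups of these levels, each of size $n\ge cL/q$. Choose one level uniformly and independently from each group. Put $d_z=(\nu_\ell/W_\ell)^{1/2}$ at every site of a chosen level, and $d_z=0$ elsewhere.

Integrating (3.1) gives $W_\ell\nu_\ell\le2m$, so $\sum_zd_z\le q\sqrt{2m}\le2m$. The mixture in Lemma 3.2 therefore has fractions with $m\varepsilon_z\ge d_z/4$. Evaluate its index with $\boldsymbol\mu$ equal to its shifts. For a chosen level, (3.2) gives
$$S_{\ell+1,1}\ge\tfrac14(W_\ell\nu_\ell)^{1/2}\ge cB_{\ell+1,1}^{1/2},\qquad B_{\ell+1,1}\ge\sqrt m/4.$$
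Hence $D\ge D_1\ge cq$, and we can choose $q=o(\sqrt L)$ with $D\ge h_m$.

The likelihood ratio of one chosen level has second moment $\exp(\sum_zd_z^2/\nu_\ell)=e$, and different levels are independent. The likelihood ratio of $\mathbb EQ_d$ to $Q_0$ thus has second moment
$$\Big(1+\frac{e-1}n\Big)^q\le\exp(Cq^2/L)\to1.$$
Lemma 3.2 proves ii). ∎

## 5 Asymptotic detection boundary

In this section we compute the index when only the number of effects, their total fraction and their minimal size are restricted.

### 5.1 The smallest detectable fraction

Let $\mathcal A(\varepsilon,\mu,K)$ be the class of mixtures (2.1) with at most $K$ components, total fraction $\varepsilon$, and all shifts at least $\mu\ge1$. Define
$$s^*=\inf_{j\ge1}\,K^{1-1/j}\Big\{j+\sqrt{jmf(\mu)}\,\Big(\frac{\bar F(\mu)}{f(\mu)}\Big)^{1/(2j)}\Big\}.\tag{5.1}$$

**Theorem 5.1 (Minimax fraction).** *Under Condition 2.1, for all $m\ge3$, $\mu\ge1$, $K\ge1$ and $0<\varepsilon\le1$,*
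$$1-C\sqrt{\frac{m\varepsilon}{s^*}}-2e^{-m/4}\le\mathcal R(\mathcal A(\varepsilon,\mu,K))\le C\sqrt{\frac{s^*}{m\varepsilon}}.$$

*Proof.* Take all $\mu_k=\mu$, and let $\ell$ be the shell containing $\mu$. By Condition 2.1 iii), uniformly in $j$,
$$B_{\ell j}^{1/j}\asymp mf(\mu)\{\bar F(\mu)/f(\mu)\}^{1/j}.$$
Put $y_j=S_{\ell j}^{1/j}/\{j+(jB_{\ell j}^{1/j})^{1/2}\}$. Since $(j!)^{1/j}\asymp j$, Definition 2.4 gives
$$c\min(y_j,y_j^2)\le D_j^{1/j}\le C\max(y_j,y_j^2).$$
By Hölder's inequality, $S_{\ell j}^{1/j}\ge m\varepsilon K^{1/j-1}$, with equality for $K$ equal fractions.

Write $y=m\varepsilon/s^*$. If $y\le1$, equal fractions have $D\le Cy$, and Theorem 3.1 i) gives the lower bound. If $y>1$, every choice of fractions has $D\ge cy$. The test of Theorem 3.1 ii) does not depend on the fractions, and $\alpha=y^{-1/2}$ gives the upper bound. In the remaining cases the bounds are trivial. ∎

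### 5.2 Power-law mixture models

Now let $f(x)\asymp(1+|x|)^{-1-a}$ satisfy Condition 2.1 i). We use the parametrisation
$$\varepsilon=m^{-\gamma},\qquad\mu=m^r,\qquad K=\lceil m^\kappa\rceil,\qquad0<\gamma<1,\quad r>0,\quad\kappa\ge0.$$

**Theorem 5.2 (Detection boundary).** *In this setting, define*
$$\gamma^*(r,\kappa)=1-\inf_{j\ge1}\Big\{\kappa\Big(1-\frac1j\Big)+\frac12\Big[1-\Big(a+1-\frac1j\Big)r\Big]_+\Big\}.$$
*If $\gamma>\gamma^*$, the minimax risk of $\mathcal A(\varepsilon,\mu,K)$ tends to one. If $\gamma<\gamma^*$, it tends to zero, and the adaptive collision test has power tending to one uniformly on this class.*

*In particular, let $1/2<\gamma<1$, and suppose $\gamma\ne1-\kappa+\kappa/j$ for every integer $j\ge2$. Then the risk tends to zero for $r>\rho(\gamma,\kappa)$ and to one for $r<\rho(\gamma,\kappa)$, where*
$$\rho(\gamma,\kappa)=\begin{cases}\dfrac{2\gamma-1}a,&2a\kappa\ge2\gamma-1,\\[3mm]\dfrac{2\gamma-1+2\kappa}{a+1},&2a\kappa<2\gamma-1,\ \ \kappa\le1-\gamma,\\[3mm]\dfrac{J(2\gamma-1)+2(J-1)\kappa}{J(a+1)-1},&2a\kappa<2\gamma-1,\ \ \kappa>1-\gamma,\end{cases}\tag{5.2}$$
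*and $J$ is the largest integer smaller than $\kappa/(\kappa+\gamma-1)$.*

*Proof.* Write $u_j=1-1/j$ and $e(u)=\kappa u+\frac12[1-(a+u)r]_+$. Since $\bar F(\mu)/f(\mu)\asymp\mu$, the $j$-th term of (5.1) lies between $cm^{e(u_j)}$ and $Cjm^{e(u_j)}$. Hence $s^*=m^{1-\gamma^*+o(1)}$, and Theorem 5.1 gives both limits of the risk. If $\gamma<\gamma^*$, the proof of Theorem 5.1 shows that $D$ exceeds a positive power of $m$ uniformly on the class. Theorem 4.1 i) then applies.

For the second part, $e(u)<1-\gamma$ holds exactly when
$$\kappa u<1-\gamma\qquad\text{and}\qquad r>\varrho(u):=\frac{2\gamma-1+2\kappa u}{a+u}.$$
Let $\rho$ be the infimum of $\varrho(u_j)$ over the $j$ with $\kappa u_j<1-\gamma$. Then $r>\rho$ implies $\gamma<\gamma^*$.

If $r<\rho$, then $e(u_j)>1-\gamma$ for every $j$, because $\kappa u_j\ne1-\gamma$. We also have $e(1)>1-\gamma$, since either $\kappa>1-\gamma$, or all $j$ are admissible and $r<\varrho(1)$. By continuity, $\inf_je(u_j)>1-\gamma$, that is, $\gamma>\gamma^*$.

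Finally, the derivative of $\varrho$ has the sign of $2a\kappa-(2\gamma-1)$. If this is nonnegative, the infimum is at $j=1$. Otherwise it is at the largest admissible $j$, or in the limit $j\to\infty$ when all $j$ are admissible. These are the three cases of (5.2). ∎

For $\kappa=0$, formula (5.2) is the scan boundary of Arias-Castro and Ying (2019). For $2a\kappa\ge2\gamma-1$ it is their boundary for threshold tests. That boundary is suboptimal for one shift, but it becomes the minimax boundary when there are enough shifts.

### 5.3 The Cauchy mixture model

For $a=1$ and $\kappa=0$ we obtain $\gamma^*=\min(1,1/2+r)$. This is the region of Jiang (2021, Theorem 3.4.10), here with the shift unknown.

For $0<\kappa\le1/4$, the boundary is $2\gamma-1$ up to $\gamma=1/2+\kappa$, and then $\gamma-1/2+\kappa$ up to $\gamma=1-\kappa$. Beyond this point it consists of infinitely many segments,
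$$\rho(\gamma,\kappa)=\frac{j(2\gamma-1)+2(j-1)\kappa}{2j-1}\qquad\text{for}\quad1-\kappa+\frac\kappa{j+1}<\gamma<1-\kappa+\frac\kappa j,\quad j\ge1.$$
There is a jump at each $\gamma=1-\kappa+\kappa/j$ with $j\ge2$, because $\varrho$ is strictly decreasing there. For equal fractions, this is the point at which the expected number of $j$-tuples within clusters stops growing with $m$.

*Remark (The KL criterion).* Suppose the shifts are known and $1/2<\gamma<1$. The set $\bigcup_k[\theta_k-1,\theta_k+1]$ has null probability $p\le CK\mu^{-1-a}$. Under the alternative its probability lies between $p+\varepsilon(c-p)$ and $p+\varepsilon$. By Chebyshev's inequality, counting the observations in this set gives a consistent test whenever
$$r>\frac{2\gamma-1+\kappa}{a+1}.$$
In that region the KL divergence between the null and every single alternative tends to infinity. For $0<a\kappa<2\gamma-1$, this threshold is strictly smaller than $\rho(\gamma,\kappa)$.

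For example, take Cauchy noise with $\gamma=7/8$ and $\kappa=1/5$. The divergence tends to infinity for $r>19/40$, yet the minimax risk tends to one for every $r<19/30$. With many unknown shifts, the divergence criterion therefore overstates what can be detected by a power of $m$.

## 6 Conclusions

Under Condition 2.1, and for positive shifts of size at least one, the detectability of a finite mixture is determined up to constants by the index $D$. The lower bound rests on the fact that heavy-tailed noise contains a mixture of its own shifts. The upper bound rests on signed collisions of all orders. One distribution-free test attains the whole power-law boundary, and its loss of $\sqrt{\log m}$ in the index is the smallest possible over all mixtures.

We have not determined the sharp constants, or the limiting power on the boundary itself. The cost of adaptation may be smaller on restricted classes of alternatives. Shifts tending to zero, shifts of both signs and asymmetric noise are not covered.

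## Bibliography

Acharya, J., Orlitsky, A., Suresh, A. T., and Tyagi, H. (2017). Estimating Rényi entropy of discrete distributions. *IEEE Transactions on Information Theory*, 63(1):38–56.

Addario-Berry, L., Broutin, N., Devroye, L., and Lugosi, G. (2010). On combinatorial testing problems. *Annals of Statistics*, 38(5):3063–3092.

Arias-Castro, E. and Wang, M. (2015). The sparse Poisson means model. *Electronic Journal of Statistics*, 9:2170–2201.

Arias-Castro, E. and Wang, M. (2017). Distribution-free tests for sparse heterogeneous mixtures. *TEST*, 26(1):71–94.

Arias-Castro, E. and Ying, A. (2019). Detection of sparse mixtures: higher criticism and scan statistic. *Electronic Journal of Statistics*, 13:208–230.

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, 8(5):577–606.

Bhattacharya, B. B. and Mukherjee, R. (2021). Sparse uniformity testing. arXiv:2109.10481.

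Cai, T. T. and Wu, Y. (2014). Optimal detection of sparse mixtures against a given null distribution. *IEEE Transactions on Information Theory*, 60(4):2217–2232.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics*, 32(3):962–994.

Donoho, D. L. and Kipnis, A. (2022). Higher criticism to compare two large frequency tables, with sensitivity to possible rare and weak differences. *Annals of Statistics*, 50(3):1447–1472.

Foss, S., Korshunov, D., and Zachary, S. (2013). *An Introduction to Heavy-Tailed and Subexponential Distributions*. Springer, second edition.

Hájek, J. and Rényi, A. (1955). Generalization of an inequality of Kolmogorov. *Acta Mathematica Academiae Scientiarum Hungaricae*, 6:281–283.

Ingster, Y. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics*, 6(1):47–69.

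Jiang, Z. (2021). *Multiple Testing with Test Statistics Following Heavy-tailed Distributions*. PhD thesis no. 8102, EPFL.

Jiang, Z. and Morgenthaler, S. (2024). Multiple testing using uniform filtering of ordered p-values. arXiv:2402.03192.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Annals of Statistics*, 11(1):286–295.

Li, X. and Fithian, W. (2020). Optimality of the max test for detecting sparse signals with Gaussian or heavier tail. arXiv:2006.12489.

Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 54(10):4750–4755.
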